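# Superredundancy of two clauses: exponentially many resolution rounds and PSPACE-completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A clause of a CNF formula is superredundant if the rest of the resolution closure entails it. Otherwise, all minimal equivalent formulae contain it. Liberatore proved that one round of resolution can replace the whole closure in this test. The test also makes sense for a set of clauses, where it shows that every minimal formula contains one of them.

This article proves that the one-round property fails already for two clauses. For every $\varepsilon>0$, a pair may need more than $2^{(1-\varepsilon)n}$ rounds in a formula with $n$ variables and linear size, while $n2^n+3$ rounds always suffice. Superredundancy of a pair is PSPACE-complete. Both lower bounds hold for prime implicates of minimal formulae whose clauses, except one, are superirredundant and form a formula of bounded pathwidth. For Horn and Krom formulae, pairs can still be checked in polynomial time. As in the original definition, the closure excludes tautologies and keeps subsumed clauses.

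## 1 Introduction

Proving that a formula cannot be shortened requires a reason why some of its clauses are unavoidable. Liberatore [9] provides one. Compute the resolution closure of the formula and remove a clause. If what remains does not entail the clause, the clause is *superirredundant*, and it belongs to every equivalent formula of minimal size.

The closure may be exponentially large, but two results make the notion usable. The first is that only the immediate resolvents of the clause matter [9, Lemma 9]. This places superredundancy in coNP. The second is that the check takes polynomial time on Horn and Krom formulae [9, Theorem 1].

The same article shows a case that the test misses. The formula
$$\{\neg x\vee y,\ \neg y\vee z,\ \neg z\vee x\}$$
is minimal, but all its clauses are superredundant. For example, $\neg x\vee y$ follows from the resolvents $\neg x\vee z$ and $\neg z\vee y$.

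The natural repair is to remove two clauses at once. Without both $\neg x\vee y$ and $\neg x\vee z$, the closure no longer entails the formula. Every minimal equivalent formula therefore contains one of the two. The same holds for the two other pairs obtained by rotating the variables. The three pairs are disjoint, so three binary clauses are necessary and the formula is minimal.

This article determines which of the two results survive the step from one clause to two. In the table, $n$ is the number of variables.

| | one clause, from [9] | two clauses |
|---|---|---|
| rounds needed in the worst case | $1$ | $2^{(1\pm o(1))n}$ |
| arbitrary formulae | in coNP | PSPACE-complete |
| bounded pathwidth plus one clause | polynomial | PSPACE-complete |
| Horn and Krom formulae | polynomial | polynomial |

The lower bounds hold for formulae that the single-clause test almost settles. They are minimal, and all their clauses but one are superirredundant. The pair consists of the remaining clause and one of its immediate resolvents, and both are prime implicates.

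Sets of clauses that every representation must meet were studied by Boros, Čepek, Kogan and Kučera [2] under the name of essential sets. Čepek, Kučera and Savický [4] use disjoint essential sets as certificates of minimality. Hellerstein and Kletenik [7] show that the resulting bound on size can be exponentially weak. The question here is the cost of recognizing one such set, which turns out to be PSPACE-hard for sets of two clauses. For a single prime clause, the one-round test corresponds to the consensus test for essential primes in Espresso [3].

Resolution derives every prime implicate within $n$ rounds. Refutations are known to require greater depth when their width [1] or size [5] is restricted. No such restriction is imposed here.

Section 2 fixes the notation. Section 3 extends superredundancy to sets and relates it to walks on truth assignments. Section 4 proves the lower bounds, and Section 5 proves the matching upper bounds and the polynomial cases. Section 6 discusses the consequences.

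## 2 Preliminaries

### 2.1 Formulae

A clause is a set of literals without an opposite pair, and a formula is a set of clauses. A clause *mentions* a variable if it contains it with either sign. The size of a formula is its number of literal occurrences. A formula is *minimal* if no equivalent formula is smaller. A *prime implicate* is an entailed clause with no entailed proper subclause.

A formula is *Horn* if each clause has at most one positive literal. It is *Krom* if each clause has at most two literals. It has *pathwidth* at most $p$ if there is a sequence of sets of at most $p+1$ variables such that the variables of each clause lie in one set, and the sets containing any given variable are consecutive.

Assignments give a value to all $n$ variables of the formula. The assignment $\alpha^y$ is $\alpha$ with the value of $y$ flipped. Two clauses falsified by the same assignment are equal if they mention the same variables.

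### 2.2 Resolution

The conventions are those of [9]. Two clauses resolve if they have opposite literals on exactly one variable, and their resolvent is their union without that variable. Subsumed clauses are not deleted.

A *round* adds all available resolvents. Thus $\mathrm{Res}_0(F)=F$, and $\mathrm{Res}_{h+1}(F)$ consists of $\mathrm{Res}_h(F)$ and all resolvents of two of its clauses. The union of these sets is the *resolution closure* $\mathrm{ResCn}(F)$, whose clauses are called *derivable*. The closure contains all prime implicates, and therefore all minimal formulae equivalent to $F$ [9, Property 1].

The following is immediate from the definition of resolvent.

**Property 1.** *If $\alpha$ falsifies the resolvent of two clauses on $y$, then $\alpha$ falsifies one of them and $\alpha^y$ the other. Conversely, if $\alpha$ falsifies $c$, $\alpha^y$ falsifies $d$, and both clauses mention $y$, then they resolve on $y$ and $\alpha$ falsifies their resolvent.*

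## 3 Superredundancy of a set

### 3.1 Definition and relation to minimality

**Definition 1.** *A set of clauses $X$ is superredundant in $F$ if $\mathrm{ResCn}(F)\setminus X\models F$, and superirredundant otherwise. It is superredundant after $h$ rounds if $\mathrm{Res}_h(F)\setminus X\models F$.*

For $X=\{c\}$ with $c\in F$, this is the definition in [9]. The one-round property states that $c$ is superredundant if and only if it is entailed by $F\setminus\{c\}$ together with the resolvents of $c$ with clauses of $F$ [9, Lemma 9].

Let $D_h(\alpha)$ be the set of clauses of $\mathrm{Res}_h(F)$ that $\alpha$ falsifies. Let $D(\alpha)$ be the set of all derivable clauses that it falsifies.

**Lemma 1.** *A set $X$ is superirredundant in $F$ if and only if $D(\alpha)\subseteq X$ for some $\alpha$ that falsifies $F$. In this case, every minimal formula equivalent to $F$ contains a clause of $X$.*

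*Proof.* The inclusion says that $\alpha$ satisfies $\mathrm{ResCn}(F)\setminus X$, which gives the first claim. A minimal equivalent formula contains a clause falsified by $\alpha$. This clause is derivable, so it is in $D(\alpha)$. ∎

### 3.2 Walks

The sets $D(\alpha)$ are easier to control through their variables. Let $S_h(\alpha)$ and $S(\alpha)$ be the sets of variables mentioned in $D_h(\alpha)$ and $D(\alpha)$. The next lemma shows how a variable enters them.

**Lemma 2.** *If $y\in S_h(\alpha)$, then $S_h(\alpha^y)\subseteq S_{h+1}(\alpha)$. In particular, $y\in S(\alpha)$ implies $S(\alpha^y)\subseteq S(\alpha)$.*

*Proof.* Let $c\in D_h(\alpha)$ mention $y$, and let $d\in D_h(\alpha^y)$ mention $x$. A clause of $D_{h+1}(\alpha)$ that mentions $x$ is required. If $x=y$, take $c$. If $d$ does not mention $y$, take $d$. Otherwise, take the resolvent of $c$ and $d$ given by Property 1. ∎

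There is also a converse: every variable of $S(\alpha)$ is found by a sequence of such flips.

**Definition 2.** *Let $T$ associate a set of variables with each assignment in a set $R$. A $T$-walk is a sequence of assignments in which each step goes from some $\beta$ to $\beta^y$ with $y\in T(\beta)$. The pair $(R,T)$ confines $F$ if, for every $\beta\in R$:*

1. *$S_0(\beta)\subseteq T(\beta)$;*
2. *if $y\in T(\beta)$, then $\beta^y\in R$ and $T(\beta^y)\subseteq T(\beta)$.*

**Lemma 3.** *Let $(R,T)$ confine $F$, and let $\alpha\in R$. If $x\in S_h(\alpha)$, then a $T$-walk of at most $h$ flips leads from $\alpha$ to some $\beta$ with $x\in S_0(\beta)$. Moreover, $S(\alpha)\subseteq T(\alpha)$.*

*Proof.* Such a walk gives $x\in S_0(\beta)\subseteq T(\beta)\subseteq T(\alpha)$. The first claim for a given $h$ therefore implies $S_h(\alpha)\subseteq T(\alpha)$, and only the first claim needs a proof.

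The proof is by induction on $h$. For $h=0$, the walk has no flips. Let $x\in S_{h+1}(\alpha)\setminus S_h(\alpha)$. By Property 1, $x$ is mentioned in the resolvent on some $y$ of $c\in D_h(\alpha)$ and $d\in D_h(\alpha^y)$. It is not mentioned in $c$, so it is mentioned in $d$.

By induction, $y\in S_h(\alpha)\subseteq T(\alpha)$, and therefore $\alpha^y\in R$. The required walk flips $y$ and continues with the walk that the induction hypothesis provides from $\alpha^y$. ∎

## 4 Delaying superredundancy

### 4.1 An example

Let $X=\{p\vee a,\ p\vee b\}$ and
$$F=\{p\vee a,\quad \neg b\vee a,\quad p\vee\neg a\vee b,\quad \neg p\vee m\vee\neg a\vee b,\quad \neg p\vee\neg m\vee\neg a\vee b\}.$$

The first round adds $p\vee b$, $m\vee\neg a\vee b$, $\neg m\vee\neg a\vee b$ and $\neg p\vee\neg a\vee b$. At this point, every clause outside $X$ contains $\neg a$ or $\neg b$. Setting all variables to false satisfies these clauses and falsifies $F$.

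The second round adds $p\vee b\vee m$ and $p\vee b\vee\neg m$. Together with $\neg b\vee a$, they entail $p\vee a$. The pair is superredundant after two rounds, but not after one.

The corresponding walk starts from the all-false assignment, flips $a$, flips $p$, and finds a falsified clause that mentions $m$. The general construction replaces the flip of $p$ with a long computation.

The difficulty is that Lemma 2 lets a variable be flipped early: it is enough that the computation will mention it later. The construction ensures that a premature flip disables the part of the memory where it occurs.

### 4.2 Rows of cells

A *row* has $k$ cells, each holding a symbol of a finite alphabet. The neighbours of cell $i$ are the cells $i-1$ and $i+1$, when they exist.

A *rule* for cell $i$ consists of two distinct symbols $v,v'$ and one symbol for each neighbour. When the neighbours hold these symbols, a *move* may change cell $i$ from $v$ to $v'$ or from $v'$ to $v$.

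A row also has a starting word $s$ and a goal symbol $g$. Its *distance* $\delta$ is the least number of moves from $s$ to a word whose last symbol is $g$. It is infinite if no such word is reachable. At least one move is assumed possible from $s$.

Each cell is represented by a block of $\ell$ variables. A *coding* consists of the following strings in $\{0,1\}^\ell$, where adjacent means differing in one position:

- a *code* for each symbol, all codes being distinct and of the same parity;
- a *bridge* for each pair $\{v,v'\}$ of a rule, adjacent to the codes of $v$ and $v'$ and to no other code;
- a *spare string*, which is neither a code nor a bridge.

Bridges have the opposite parity to codes.

Each rule for cell $i$ yields three clauses over the blocks of $i$ and its neighbours. Each of them is falsified by exactly one value of these blocks. In this value, the neighbours hold the codes required by the rule, and block $i$ holds respectively the code of $v$, the bridge, or the code of $v'$.

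Let $e$ be the clause falsified exactly when block $k$ holds the code of $g$. Let $G$ consist of the clauses of all rules, together with $e\vee m$ and $e\vee\neg m$ for a new variable $m$.

### 4.3 The formula

Colour the clauses of $G$ so that two clauses mentioning a common block have different colours. Introduce a *colour variable* for each colour, and one more called $u_0$. The variable for the colour of $d$ is $u(d)$. These variables adapt the known device of adding a private variable to each clause [8], called doping in [6]. Sharing them keeps their number small.

Let $\alpha_0$ be the assignment that puts the codes of $s$ in the blocks and makes all other variables false, including two new variables $a$ and $b$. Let $A$ be the clause falsified by $\alpha_0$ that mentions exactly the block variables and the colour variables. Define
$$
\begin{aligned}
F'&=\{d\vee u(d)\vee\neg a\vee b\mid d\in G\}\ \cup\ \{u_0\vee\neg b\vee a\},\\
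F&=F'\cup\{A\vee a\},\\
X&=\{A\vee a,\ A\vee b\}.
\end{aligned}
$$

The variables of $F$ are those of $A$, together with $a$, $b$ and $m$.

**Lemma 4.** *The following hold.*

1. *Every clause entailed by $F$ and falsified by $\alpha_0$ contains $A\vee a$ or $A\vee b$.*
2. *Both clauses of $X$ are prime implicates, and $A\vee b$ is a resolvent of $A\vee a$ with a clause of $F'$.*
3. *Every clause of $F'$ is superirredundant in $F$.*
4. *$F$ is minimal.*

*Proof.* Flipping any one variable of $A$ in $\alpha_0$ gives a model of $F$, since every clause of $F'$ contains $\neg a$ or $\neg b$. Flipping both $a$ and $b$ also gives a model. An entailed clause is satisfied by all these models, which proves the first claim.

Since a move is possible from $s$, some rule clause $d$ is falsified by $\alpha_0$. Then $d\vee u(d)\subseteq A$, so $A\vee a$ resolves with $d\vee u(d)\vee\neg a\vee b$ into $A\vee b$. Both clauses of $X$ are therefore entailed, and they are prime by the first claim.

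For the third claim, let $f\in F'$. Choose an assignment that falsifies $f$, makes all colour variables outside $f$ true, and puts the spare string in all blocks that $f$ does not mention.

Every other clause of $F$ has a true literal on a variable outside $f$. Indeed, it either contains another colour variable, or has the colour of $f$ and mentions a block holding the spare string. This literal remains in its resolvent with $f$, if there is one. The other clauses and these resolvents therefore do not entail $f$, which is superirredundant by [9, Lemma 9].

By Lemma 1, a minimal formula equivalent to $F$ contains $F'$. It also contains a clause falsified by $\alpha_0$. This clause is not in $F'$, and is at least as long as $A\vee a$ by the first claim. Hence $F$ is minimal. ∎

Suppose that the alphabet and $\ell$ are fixed. Each clause of $G$ then shares a block with a bounded number of others, so a greedy colouring uses a bounded number of colours. The formula has $n=\ell k+O(1)$ variables and size $O(k)$. The pathwidth of $F'$ is bounded: take the sets formed by three consecutive blocks and all variables outside the blocks.

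**Definition 3.** *An instance $(F,X)$ is $p$-simple if $F$ is minimal, $X$ consists of two prime implicates of which exactly one is in $F$, all clauses of $F\setminus X$ are superirredundant in $F$, and $F\setminus X$ has pathwidth at most $p$.*

The construction thus produces $p$-simple instances, with $p$ depending only on the alphabet and $\ell$.

### 4.4 Reaching the goal

**Lemma 5.** *If $\delta$ is finite, then $X$ is superredundant in $F$.*

*Proof.* Let $\alpha$ be $\alpha_0$ or $\alpha_0^m$. Build a walk from $\alpha$ as follows. First flip $a$, which is mentioned in the falsified clause $A\vee a$. From then on, the literals $u(d)$, $\neg a$ and $b$ are all false.

Next, follow a sequence of moves from $s$ to the goal. Each move takes two flips, from a code to the bridge and from the bridge to the other code. Before each flip, a clause of the corresponding rule is falsified, and it mentions the flipped variable.

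This is an $S_0$-walk. Its last assignment falsifies the clause of $F'$ obtained from $e\vee m$ or the one obtained from $e\vee\neg m$. Applying Lemma 2 along the walk gives $m\in S(\alpha)$.

The two choices of $\alpha$ yield a derivable subclause of $A\vee a\vee b\vee m$ and a derivable subclause of $A\vee a\vee b\vee\neg m$. Both mention $m$, so neither is in $X$. Together they entail $A\vee a\vee b$. With $u_0\vee\neg b\vee a$ they entail $A\vee a$, which is the only clause of $F$ in $X$. ∎

### 4.5 Excluding shortcuts

**Lemma 6.** *If $m\in S_h(\alpha_0)$, then $\delta\le h$.*

*Proof.* Under an assignment $\beta$, call a cell:

- *settled* if its block holds a code;
- *moving* if its block holds the bridge of a rule for that cell, and its neighbours hold the codes required by this rule;
- *jammed* otherwise.

Let $R$ be the set of all assignments. Let $T(\beta)$ contain all variables except those in the blocks of jammed cells. The first step is to show that $(R,T)$ confines $F$.

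A falsified clause of $F$ mentions only settled and moving cells. This gives the first condition of Definition 2.

The second condition requires jammed cells to stay jammed. Suppose that cell $i$ is jammed under $\beta$ but not under $\beta^y$, where $y\in T(\beta)$. Its block has not changed, so it is moving under $\beta^y$, and $y$ belongs to a neighbour $j$. Cell $j$ is settled under $\beta^y$. By parity, it is not settled under $\beta$. It is not jammed under $\beta$ either, because $y\in T(\beta)$. It is therefore moving, which requires $i$ to be settled under $\beta$. This is a contradiction.

Lemma 3 now gives a $T$-walk of at most $h$ flips from $\alpha_0$ to an assignment that falsifies a clause of $F$ mentioning $m$. There, the last block holds the code of $g$.

At each point of the walk, consider the word whose $i$-th symbol is the one that cell $i$ held when it was most recently settled. This word is initially $s$, and finally has $g$ as its last symbol. It can change only when a flip settles a cell $i$.

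Just before such a flip, cell $i$ is moving according to some rule with pair $\{v,v'\}$. Its neighbours hold the required symbols. Its new symbol is $v$ or $v'$, since no other code is adjacent to the bridge.

Its old symbol is also $v$ or $v'$. To see this, consider the previous flip in block $i$, which produced the bridge. Before that flip, the block had the parity of the codes and the cell was not jammed. The block therefore held a code, and this code is adjacent to the bridge.

Every change of the word is thus a move, and $\delta\le h$. ∎

**Lemma 7.** *If $h<\delta$, then $D_h(\alpha_0)\subseteq X$, and $X$ is not superredundant after $h$ rounds. If $\delta$ is infinite, then $D(\alpha_0)=X$, and $X$ is superirredundant.*

*Proof.* The inclusion is proved by induction on $h$, starting from $D_0(\alpha_0)=\{A\vee a\}$.

Let $c\in D_h(\alpha_0)\setminus D_{h-1}(\alpha_0)$. By Property 1 and induction, $c$ is the resolvent of a clause of $X$ with another clause, on some variable $y$. By Lemma 4, it contains $A\vee a$ or $A\vee b$. Since it does not mention $y$, this variable is not in $A$, and so is $a$ or $b$. Hence $c$ mentions exactly one of $a$ and $b$. It does not mention $m$ by Lemma 6. There are no other variables, so $c\in X$.

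The assignment $\alpha_0$ therefore satisfies $\mathrm{Res}_h(F)\setminus X$ and falsifies $F$. If $\delta$ is infinite, this holds for all $h$. Equality with $X$ follows because both clauses of $X$ are derivable. ∎

### 4.6 The lower bounds

It remains to choose the rows. The first has a finite but very large distance.

**Theorem 1.** *For every $0<\varepsilon<1$ there are a constant $p$ and an infinite family of $p$-simple instances $(F,X)$, with $n$ variables and size $O(n)$, such that $X$ is superredundant in $F$ but not after $h$ rounds for any $h\le 2^{(1-\varepsilon)n}$. The constants depend on $\varepsilon$.*

*Proof.* Take the alphabet $\{0,\ldots,q-1\}$. The first cell may always change between $v$ and $v+1$. Any other cell may change between $v$ and $v+1$ when its left neighbour holds $q-1$ if $v$ is even, and $0$ if $v$ is odd. The right neighbour may hold any symbol. The starting word is all zeros, and the goal symbol is $q-1$.

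By induction on $i$, cell $i$ can be given any value from any word, using only moves in the cells $1,\ldots,i$. Hence $\delta$ is finite.

A *sweep* of a cell is an interval of time in which it goes from one of the extremes $0$ and $q-1$ to the other. A sweep of the first cell contains at least $q-1$ moves.

In an upward sweep of cell $i>1$, consider for each $v$ the first move from $v$ to $v+1$. These $q-1$ moves occur in increasing order of $v$, and they require alternating extremes in cell $i-1$. Between them lie $q-2$ disjoint sweeps of cell $i-1$. The same argument applies to a downward sweep. Reaching the goal requires a sweep of cell $k$, so $\delta\ge(q-2)^k$.

The coding comes from a snake-in-the-box code. There is a constant $\lambda>0$ such that, for all sufficiently large $\ell$, the $\ell$-dimensional cube has an induced cycle with at least $\lambda2^\ell$ vertices [11]. Let $2q$ be its length. Take one vertex as the spare string. The others form an induced path $x_0,\ldots,x_{2q-2}$. Use $x_{2v}$ as the code of $v$ and $x_{2v+1}$ as the bridge of $\{v,v+1\}$.

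Fix $\ell$ so large that $q-2\ge2^{(1-\varepsilon/2)\ell}$. Since $n=\ell k+O(1)$, all sufficiently large $k$ satisfy
$$\delta\ \ge\ 2^{(1-\varepsilon/2)\ell k}\ >\ 2^{(1-\varepsilon)n}.$$
Lemmas 5 and 7 give the claim. ∎

The second row comes from a result of Wrochna [12, Theorem 3]. Given an alphabet $\Sigma$ and a relation $H\subseteq\Sigma^2$, an *$H$-word* is a word in which every pair of consecutive symbols is in $H$. For some fixed $\Sigma$ and $H$, the following is PSPACE-complete: given two $H$-words $s$ and $t$ of equal length, decide whether $s$ can be turned into $t$ by changing one symbol at a time, passing only through $H$-words.

**Theorem 2.** *For some constant $p$, deciding whether $X$ is superredundant in $F$ is PSPACE-hard on $p$-simple instances.*

*Proof.* Given $s$ and $t$, build a row over $\Sigma\cup\{\#\}$ with starting word $s$ and goal symbol $\#$. It has two kinds of rules.

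- A cell may change between $v,v'\in\Sigma$ when its neighbours hold symbols of $\Sigma$ that are compatible under $H$ with both $v$ and $v'$.
- Cell $i$ may change between $t_i$ and $\#$ when its left neighbour, if any, holds $\#$ and its right neighbour, if any, does not.

If $t$ is reachable from $s$, the row reaches $t$ and then writes $\#$ from left to right. Its distance is finite.

Conversely, every reachable word of the row has two properties. Its symbols $\#$ form a prefix, and replacing them with the corresponding symbols of $t$ gives an $H$-word reachable from $s$. A move of the first kind preserves these properties because it neither reads nor writes $\#$. A move of the second kind only changes the length of the prefix. When the last cell holds $\#$, all cells do, so $t$ is reachable from $s$.

If no move of the row is possible from $s$, its distance is infinite. In this case, replace it with a fixed row of infinite distance in which a move is possible.

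Use the unit vectors of length $|\Sigma|+1$ as codes, the sums of two of them as bridges, and the zero vector as the spare string. The instance $(F,X)$ is built in polynomial time and is $p$-simple for a constant $p$. By Lemmas 5 and 7, $X$ is superredundant if and only if $t$ is reachable from $s$. ∎

In contrast, a single clause $c$ can be checked in polynomial time in any formula of bounded pathwidth plus one clause. Apply the one-round test and set the literals of $c$ to false. Each resolvent of $c$ shrinks to a subclause of its other premise. What remains is a satisfiability problem of bounded pathwidth plus at most two clauses. It is solved by trying a true literal in each of these two and applying dynamic programming to the rest.

The hardness also applies to essential sets [2]. Let $I$ be the resolution closure of the prime implicates of a function. A set $X\subseteq I$ is *essential* if, whenever the resolvent of two clauses of $I$ is in $X$, at least one of the two is in $X$. This notion depends only on the function.

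**Corollary 1.** *Given a minimal formula and two of its prime implicates, deciding whether they form an essential set is PSPACE-hard.*

*Proof.* The formula $F$ of Theorem 2 is minimal, so it consists of prime implicates and $I=\mathrm{ResCn}(F)$.

If $\delta$ is infinite, then $X=D(\alpha_0)$, which is essential by Property 1. If $\delta$ is finite, then $I\setminus X$ is equivalent to $F$. Were $X$ essential, $I\setminus X$ would be closed under resolution and would contain all prime implicates, including those in $X$.

Thus $X$ is essential exactly when $\delta$ is infinite. The claim follows because PSPACE is closed under complement. ∎

## 5 Checking a pair

### 5.1 From variables to clauses

By Lemma 1, the task is to tell whether $D(\alpha)$ contains a clause outside $X$. For pairs, this reduces to questions about single variables.

A *finder* is a procedure that, given $\alpha$ and $x$, returns a clause of $D(\alpha)$ that mentions $x$, or reports that none exists.

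**Lemma 8.** *Let $|X|\le2$, and let $\alpha$ falsify $F$. In polynomial time with calls to any finder, one can either establish $D(\alpha)\subseteq X$ or produce a clause of $D(\alpha)\setminus X$. This clause is obtained in at most three rounds from $F$ and the answers of the finder.*

*Proof.* Let $Y$ satisfy $D_0(\alpha)\subseteq Y\subseteq D(\alpha)$ and $|Y|\le2$. Compute the following *candidates*, whenever they exist.

1. For each variable $x$, the answer of the finder on $(\alpha,x)$.
2. For each $c\in Y$ and each variable $y$ of $c$, the resolvent of $c$ with the answer on $(\alpha^y,y)$.
3. For each such $c$ and $y$, and each $x\ne y$, the resolvent of $c$ with one clause of $D(\alpha^y)$ that mentions $y$ but not $x$.

The clause needed in the third case exists if and only if the finder succeeds on both $(\alpha^y,y)$ and $((\alpha^y)^x,y)$. If it does, take an answer that does not mention $x$, or resolve the two answers on $x$ if both mention it. All candidates are in $D(\alpha)$.

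The claim is that some candidate is outside $Y$ unless $Y=D(\alpha)$. Suppose instead that all candidates are in $Y$, and take $f\in D(\alpha)\setminus Y$ derivable in the least number of rounds. By Property 1, $f$ is the resolvent on some $y$ of $c\in Y$ and $d\in D(\alpha^y)$.

The second candidate for $c$ and $y$ therefore exists. Call it $c'$. It mentions all variables of $c$ except $y$, and does not mention $y$. Hence $Y=\{c,c'\}$.

Because the first candidates are in $Y$, every variable of $f$ is mentioned in $c$ or $c'$. Since $f$ does not mention $y$, it is a subclause of $c'$. It is a proper subclause because $f\notin Y$.

Let $x$ be mentioned in $c'$ but not in $f$. Then $x\ne y$, and neither $c$ nor $d$ mentions $x$. The third candidate for $c$, $y$ and $x$ therefore exists. It mentions neither $y$ nor $x$, so it differs from both $c$ and $c'$. This contradiction proves the claim.

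Now start from the nonempty set $Y=D_0(\alpha)$. While $Y\subseteq X$, add one candidate outside $Y$. If there is none, then $D(\alpha)=Y\subseteq X$. Otherwise, a clause outside $X$ appears after at most two additions. The first addition takes at most two rounds from $F$ and the answers, and the second at most three. ∎

### 5.2 Arbitrary formulae

**Lemma 9.** *Every variable of $S(\alpha)$ is mentioned in a clause of $D_{n2^n}(\alpha)$.*

*Proof.* The sum of $|S_h(\beta)|$ over all assignments $\beta$ is nondecreasing in $h$ and at most $n2^n$. Hence $S_h=S_{h+1}$ for some $h\le n2^n$. By Lemma 2, the set of all assignments together with $S_h$ confines $F$. Lemma 3 gives $S=S_h$. ∎

The walks may be exponentially long, and each flip may need another walk to justify it. However, $n$ levels of this nesting are enough.

**Lemma 10.** *There is a finder that runs in polynomial space.*

*Proof.* Let $P_0=S_0$. Let $P_{j+1}(\alpha)$ be the union of the sets $S_0(\beta)$ over all $\beta$ reachable from $\alpha$ by a $P_j$-walk, including $\alpha$ itself. Induction and Lemma 2 give $P_j(\alpha)\subseteq P_{j+1}(\alpha)\subseteq S(\alpha)$. The main claim is
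$$|P_j(\alpha)|\le j\quad\text{implies}\quad P_j(\alpha)=S(\alpha).$$

For $j=0$, the assumption makes $S_0(\alpha)$ empty. Then $(\{\alpha\},S_0)$ confines $F$, so $S(\alpha)$ is empty.

Assume the claim for $j$, and let $|P_{j+1}(\alpha)|\le j+1$. Let $R$ be the set of assignments reachable from $\alpha$ by $P_j$-walks. Every $\beta\in R$ satisfies
$$P_j(\beta)\subseteq P_{j+1}(\beta)\subseteq P_{j+1}(\alpha).$$

Let $\beta\in R$ and $y\in P_j(\beta)$, so that $\beta^y\in R$. There are two cases.

- If $P_j(\beta)=P_{j+1}(\alpha)$, the displayed inclusion for $\beta^y$ gives $P_j(\beta^y)\subseteq P_j(\beta)$.
- Otherwise, $|P_j(\beta)|\le j$, so $P_j(\beta)=S(\beta)$ by induction. Lemma 2 gives $P_j(\beta^y)\subseteq S(\beta^y)\subseteq P_j(\beta)$.

Thus $(R,P_j)$ confines $F$, and $S(\alpha)\subseteq P_j(\alpha)\subseteq P_{j+1}(\alpha)$. This proves the claim, and in particular $P_n=S$.

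Membership in $P_{j+1}(\alpha)$ is a reachability question on $2^n$ assignments, with edges given by $P_j$. Savitch's algorithm [10] answers it in polynomial space plus the space for one call to $P_j$. There are $n$ levels, so $S$ is computable in polynomial space.

It remains to produce a clause. Call a clause *good* if it has a derivable subclause that mentions $x$. A clause $c$ that mentions $x$ is good if and only if $x\in S(\beta)$ for every $\beta$ that falsifies $c$.

One direction is immediate. The other is by induction on the number of variables missing from $c$, and is clear when none is missing. If $z$ is missing, both $c\vee z$ and $c\vee\neg z$ are good by induction. Take a derivable subclause of each that mentions $x$. Either one of them omits $z$, or they resolve into a subclause of $c$ that mentions $x$.

Goodness is therefore decidable in polynomial space. If $x\in S(\alpha)$, start from the clause over all variables that $\alpha$ falsifies, and delete literals as long as it stays good. The final clause has no good proper subclause, so it is itself derivable. ∎

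**Theorem 3.** *A superredundant pair of clauses is superredundant after $n2^n+3$ rounds. Deciding whether a pair is superredundant is PSPACE-complete.*

*Proof.* By Lemma 9, there is a finder whose answers are in $\mathrm{Res}_{n2^n}(F)$. Let $X$ be a superredundant pair. By Lemmas 1 and 8, every assignment that falsifies $F$ also falsifies a clause of $\mathrm{Res}_{n2^n+3}(F)\setminus X$. This is the first claim.

For membership in PSPACE, apply Lemma 8 with the finder of Lemma 10 to every assignment that falsifies $F$. Hardness is Theorem 2. ∎

### 5.3 Horn and Krom formulae

A Horn clause has at most one positive literal. This allows the walks to be summarized by polynomially many assignments.

**Lemma 11.** *For Horn formulae, there is a finder that runs in polynomial time.*

*Proof.* Identify an assignment with its set of true variables. Let $\mathrm{cl}(\beta)$ be the result of forward chaining from $\beta$ with the clauses of $F$ that have a positive literal. Let $K=\mathrm{cl}(\alpha)$. Write $K-r$ for $K\setminus\{r\}$, where $r$ may also be an extra symbol $\bot$, so that $K-\bot=K$.

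An *index* is either $\bot$ or a variable $r\in K$ with $r\in\mathrm{cl}(K-r)$. Let the sets $T_r$, one for each index, be the least ones such that:

1. $S_0(K-r)\subseteq T_r$;
2. if $z\in T_r$, $z\ne r$ and $z\in\mathrm{cl}(K-r-z)$, then $T_z\subseteq T_r$.

The variable $z$ in the second condition is an index. These sets are computable in polynomial time.

For $\beta\subseteq K$, the *indices of $\beta$* are $\bot$ and the variables of $\mathrm{cl}(\beta)\setminus\beta$. Let $T(\beta)$ consist of the variables of $\mathrm{cl}(\beta)$ that belong to $T_r$ for some index $r$ of $\beta$. The claim is $S(\alpha)=T(\alpha)$.

For one inclusion, it suffices by Lemma 3 to show that the subsets of $K$ together with $T$ confine $F$. A clause of $F$ falsified by $\beta$ has all its variables in $\mathrm{cl}(\beta)$. Let $r$ be its positive literal, or $\bot$ if it has none. Then $r$ is an index of $\beta$, and $K-r$ falsifies the clause. This gives the first condition of Definition 2.

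For the second condition, let $y\in T(\beta)$. Then $\beta^y\subseteq\mathrm{cl}(\beta)$, so $\mathrm{cl}(\beta^y)\subseteq\mathrm{cl}(\beta)\subseteq K$. The only possible index of $\beta^y$ that is not an index of $\beta$ is $y$. This occurs when $y\in\beta$ and $y\in\mathrm{cl}(\beta-y)$. In this case, choose an index $r$ of $\beta$ with $y\in T_r$. Since $r\notin\beta$, both $r\ne y$ and $\beta-y\subseteq K-r-y$ hold. Hence $T_y\subseteq T_r$. In all cases, $T(\beta^y)\subseteq T(\beta)$.

For the other inclusion, note that forward chaining is an $S_0$-walk. Lemma 2 therefore gives $\mathrm{cl}(\beta)\setminus\beta\subseteq S(\beta)$ for every $\beta$. Adding variables one at a time then shows that
$$\beta\subseteq\gamma\subseteq\mathrm{cl}(\beta)\quad\text{implies}\quad S(\gamma)\subseteq S(\beta).$$

The sets $S(K-r)$ satisfy the two conditions that define the sets $T_r$. The first is clear. Under the premises of the second, $\mathrm{cl}(K-r-z)=K$, and so
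$$S(K-z)\subseteq S(K-r-z)\subseteq S(K-r).$$
Hence $T_r\subseteq S(K-r)$. If $r$ is an index of $\alpha$, then $\alpha\subseteq K-r$, so $S(K-r)\subseteq S(\alpha)$. This proves the claim.

Each inclusion in this second part uses Lemma 2 polynomially many times, and each use produces its clause by at most one resolution. While computing the sets $T_r$, store for each $x\in T_r$ a clause of $D(K-r)$ that mentions $x$. The last inclusion turns it into the required clause of $D(\alpha)$. ∎

**Theorem 4.** *Superredundancy of a pair of clauses is decidable in polynomial time for Horn formulae and for Krom formulae.*

*Proof.* The closure of a Krom formula has $O(n^2)$ clauses and can be computed directly.

For a Horn formula, maintain a Horn set $B\subseteq\mathrm{ResCn}(F)\setminus X$, initially $F\setminus X$. Consider each $c\in X\cap F$ in turn. While $B\not\models c$, let $\alpha$ be the least model of $B$ that falsifies $c$, and apply Lemmas 8 and 11.

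If $D(\alpha)\subseteq X$, the pair is superirredundant. Otherwise, add to $B$ the clause found in $D(\alpha)\setminus X$. The least model then grows strictly or ceases to exist, so there are at most $n+1$ iterations for each $c$. If $B$ ends up entailing all these clauses, the pair is superredundant. ∎

## 6 Conclusions

The one-round property of superredundancy does not extend beyond a single clause. Two clauses are the least needed to handle interchangeable implicates, and they already raise the number of rounds from one to $2^{(1\pm o(1))n}$ in the worst case. The check becomes PSPACE-complete even on formulae where entailment is polynomial. The Horn and Krom cases remain polynomial, although the Horn case needs a different algorithm.

The lower bounds use two long clauses, and they rely on the closure retaining non-prime clauses. The latter is also true of the essential sets of [2], and it is the source of the difficulty. If only prime implicates are kept, the test for a pair $X$ of prime implicates is in coNP.

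To see this, consider the members of $X$ falsified by an assignment $\alpha$. Any other prime implicate falsified by $\alpha$ omits a variable from each of them. No such implicate exists exactly when, for every choice of one variable from each of these members, some model of $F$ agrees with $\alpha$ on all remaining variables. An assignment falsifying $F$ and at most $n^2$ models therefore certify that the other prime implicates do not entail $F$.

An extension of the tool to pairs in arbitrary formulae should therefore be based on prime implicates, since no polynomial number of rounds can stand in for the closure. The lower bounds also apply when larger sets are allowed. The upper bounds and the Horn algorithm are proved here only for sets of at most two clauses.
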